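# Zeros of the long-run precision matrix and conditional dependence in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines what a zero of the long-run precision matrix implies for a finite sample of a high-dimensional time series with long-range dependence. The two series concerned generally remain conditionally dependent given the observed values of all other series, even when their partial coherence vanishes at every frequency. The number of partial canonical correlations above a given level grows like an explicit multiple of the logarithm of the number of frequencies used. For Gaussian series, so does the conditional mutual information. The error bounds are non-asymptotic and do not depend on the number of series. We also identify the pairs that are affected, and find how much longer the other series must be observed to remove the effect.

## 1 Introduction

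Sparse inverse spectral densities are of interest because they can be read as graphs. For a stationary Gaussian series, an entry vanishes at all frequencies exactly when two components are independent given the entire paths of the others (Dahlhaus, 2000). Baek, Düker and Pipiras (2023) estimate the zero-frequency version of this graph in high dimension, allowing each component its own memory parameter. Entire paths are never observed, however, and under long-range dependence the unobserved parts matter. This paper asks what a missing edge says about the sample itself.

The setting is that of Baek et al. (2023). Let $X_n=(X_{1,n},\dots,X_{p,n})'$, $n\in\mathbb Z$, be real, centered and second-order stationary, with $\mathbb EX_{n+k}X_n'=\int_{-\pi}^{\pi}e^{ik\lambda}f_X(\lambda)d\lambda$ and
$$f_X(\lambda)=|1-e^{i\lambda}|^{-D_0}G(\lambda)|1-e^{i\lambda}|^{-D_0},\qquad G(\lambda)\to G_0\quad\text{as }\lambda\to0^+. \tag{1.1}$$
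Here $D_0=\operatorname{diag}(d_1,\dots,d_p)$ contains the memory parameters. The long-run variance matrix $G_0$ is Hermitian, positive definite and in general complex; see Robinson (2008) and Kechagias and Pipiras (2015). The long-run precision matrix is $P_0=G_0^{-1}$.

A special case conveys the answer. Suppose that the series is Gaussian and that the $(r,s)$ entry of $f_X^{-1}$ vanishes identically. Observe all components at times $1,\dots,N$. Then the mutual information between samples $r$ and $s$, given the other samples, equals
$$\kappa(D_0,P_0)\log N+O(1). \tag{1.2}$$
The coefficient $\kappa$ is explicit, and the remainder is bounded uniformly in $N$ and $p$. For a VARFIMA$(0,D_0,0)$ series whose graph is a tree, $\kappa>0$ exactly when each of $r$ and $s$ has a neighbor with a memory parameter different from its own. The main result describes all the partial canonical correlations behind (1.2), and needs the zero only in $P_0$.

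Recent work on graphs for dependent data includes Basu and Subba Rao (2023) on nonstationary series and Zhai, Zhong and Wu (2026) on testing under long memory. Tugnait (2026) learns the graph from finite windows of the series. To our knowledge, the dependence created by the window under long memory has not been determined.

The closest mathematical results are those of Inoue, Kasahara and Pourahmadi (2018), for a common memory parameter, and of Basor, Ehrhardt and Virtanen (2025), for bounded spectral densities with jumps. Both have fixed $p$. The form of our answer goes back to Landau and Widom (1980).

Section 2 introduces the quantities and assumptions. Section 3 contains the proof idea, the results and a comparison with earlier work. Section 4 gives examples and Section 5 concludes. Appendix A sets up the operators, Appendix B proves the main results, and Appendix C proves the technical lemmas.

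*Notation:* Real parts, imaginary parts and conjugates of matrices are taken entrywise. We write $\|\cdot\|$ for the operator norm, $s_1\ge s_2\ge\dots$ for singular values, $\|X\|_\alpha=(\sum_i s_i(X)^\alpha)^{1/\alpha}$, and $n(x;X)=\#\{i:s_i(X)>x\}$. The positive constants $C$ and $\epsilon$ may change between occurrences. They depend only on $\Delta,\underline k,\bar k,q,c_1,c_2$ in Assumptions 1–3.

## 2 Partial canonical correlations and assumptions

Let $p\ge3$, fix $r\ne s$, and let $R$ be the set of remaining indices. For a positive invertible matrix or operator $T$ with blocks indexed by $r,s,R$, put
$$T_{kl\cdot R}=T_{kl}-T_{kR}T_{RR}^{-1}T_{Rl},\qquad \mathcal K(T)=T_{rr\cdot R}^{-1/2}\,T_{rs\cdot R}\,T_{ss\cdot R}^{-1/2}.$$
For a $p\times p$ matrix, $\mathcal K(T)=-(T^{-1})_{rs}/\sqrt{(T^{-1})_{rr}(T^{-1})_{ss}}$. In particular, $\mathcal K(G(\lambda))$ is the partial coherence.

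Take integers $N\ge2$, $1\le m\le N/2$ and $L_-,L_+\ge0$, and let $\lambda_j=2\pi j/N$. For $k=r,s$, let $U_k$ collect the real and imaginary parts of
$$\sum_{n=1}^NX_{k,n}e^{in\lambda_j},\qquad j=0,\dots,m,$$
omitting those that vanish identically. For $m=\lfloor N/2\rfloor$, the vector $U_k$ is equivalent to the whole sample of series $k$.

Let $U_R$ collect all $X_{k,n}$ with $k\in R$ and $1-L_-\le n\le N+L_+$. The buffers $L_\pm$ allow the conditioning series to be observed for longer. The usual sample has $L_\pm=0$.

The *partial canonical correlations* $\rho_1\ge\rho_2\ge\dots$ are the singular values of $\mathcal K(\operatorname{Cov}(U_r,U_s,U_R))$. For Gaussian series, the conditional mutual information is
$$I(U_r;U_s\mid U_R)=-\tfrac12\sum_i\log(1-\rho_i^2). \tag{2.1}$$

**Assumption 1.** Relation (1.1) holds with $\|D_0\|\le\Delta<1/2$ and $\underline kI\preccurlyeq G(\lambda)\preccurlyeq\bar kI$ for all $\lambda\neq0$, where $\underline k>0$.

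**Assumption 2.** For some $q\in(0,1]$, $\|G(\lambda)-G_0\|\le c_1\lambda^{2q}$ on $(0,\pi]$.

**Assumption 3.** The periodic extension of $G$ is locally Lipschitz on $(0,2\pi)$, and $\|G'(\lambda)\|\le c_2/|\lambda|$ almost everywhere on $(-\pi,\pi)$.

**Assumption 4.** $P_{0,rs}=0$.

Under these assumptions, $\delta=\sup_{0<\lambda\le\pi}\lambda^{-2q}|\mathcal K(G(\lambda))|$ is at most $C$. The error bounds are expressed through
$$\mathcal T=1+\delta\,m(m/N)^{2q}.$$

**Remark 2.1.** Assumptions 1–3 are operator norm versions of the first three assumptions of Baek et al. (2023), imposed on the whole circle. Writing $|\lambda|$ for $|1-e^{i\lambda}|$ in (1.1), as they do, changes only the constants. No sparsity is required beyond Assumption 4.

**Remark 2.2.** The quantity $\mathcal T$ is bounded for $m\le N^{2q/(2q+1)}$. If the edge is missing at every frequency, then $\delta=0$ and $\mathcal T=1$ for all $m$.

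## 3 Main results

### 3.1 Proof idea

At frequencies well above $1/N$, the two ends of the sample act separately. The right end behaves like the end of the half-line $(-\infty,N]$. On this half-line, causal fractional differencing loses no information and removes the power law in (1.1). Anticausal differencing does the same at the left end. The two operations replace $G_0$ by
$$H_\pm=e^{\pm i\pi D_0/2}G_0e^{\mp i\pi D_0/2},$$
where $+$ refers to the right end.

The differenced spectral density jumps at zero from $\overline{H_\pm}$ to $H_\pm$. Observations on a half-line cannot separate positive from negative frequencies, so they see the mixtures
$$H_\pm(\tau)=\Re H_\pm+i\tau\Im H_\pm,\qquad -1\le\tau\le1.$$
Mixing does not preserve zeros of the inverse. This leads to
$$\varrho_\pm(\tau)=|\mathcal K(H_\pm(\tau))|,\qquad \nu_\pm(x)=\frac1{2\pi^2}\int_{-1}^1\mathbf 1_{\{\varrho_\pm(\tau)>x\}}\frac{d\tau}{1-\tau^2}. \tag{3.1}$$
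The functions $\varrho_\pm$ are $C$-Lipschitz and vanish at both endpoints. Hence $\int_0^1\nu_\pm(x)dx\le C$.

Each logarithmic scale of frequencies between $1/N$ and $\min\{m/N,1/(L_\pm+1)\}$ makes the same contribution. The number of such scales is
$$\ell_\pm=\log^+\min\Big\{m,\frac N{L_\pm+1}\Big\}.$$

*Technical contribution:* The main difficulty is to keep $p$ out of the error. Writing (2.1) as a combination of four log-determinants does not achieve this, since each involves almost all of the series. We instead make the approximations in operator norm, one scale at a time. A separate compactness estimate then converts them to trace norm. It is dimension-free because it counts ranks on the side of the single series $r$ or $s$.

### 3.2 Statements

**Proposition 3.1.** *Suppose Assumptions 1–4 hold. Then, for all $p,N,m,L_-,L_+$,*
$$\int_0^1\Big|\#\{i:\rho_i>x\}-\ell_+\nu_+(x)-\ell_-\nu_-(x)\Big|\,dx\le C\mathcal T. \tag{3.2}$$
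*Consequently, every Lipschitz function $\varphi$ with $\varphi(0)=0$ satisfies*
$$\Big|\sum_i\varphi(\rho_i)-\sum_\pm\ell_\pm\Lambda_\pm(\varphi)\Big|\le C\mathcal T\operatorname{Lip}(\varphi),\qquad \Lambda_\pm(\varphi)=\frac1{2\pi^2}\int_{-1}^1\frac{\varphi(\varrho_\pm(\tau))}{1-\tau^2}d\tau. \tag{3.3}$$

The main term depends on the series only through $D_0$ and $P_0$.

**Corollary 3.1.** *Suppose Assumptions 1–4 hold.*

*(i) For either sign with $\ell_\pm>0$, we have $\rho_1\ge\max_\tau\varrho_\pm(\tau)-C\sqrt{\mathcal T/\ell_\pm}$.*

*(ii) If the series is Gaussian, then*
$$\big|I(U_r;U_s\mid U_R)-\kappa_+\ell_+-\kappa_-\ell_-\big|\le C\mathcal T,\qquad \kappa_\pm=\frac1{4\pi^2}\int_{-1}^1\frac{-\log(1-\varrho_\pm(\tau)^2)}{1-\tau^2}d\tau.$$

*(iii) Let the series be Gaussian and let $\mathbb P$ be the law of $(U_r,U_s,U_R)$. Let $\mathbb Q$ range over all laws, Gaussian or not, under which $U_r$ and $U_s$ are independent given $U_R$. With $\varphi_*(x)=\frac12\log\frac{1+(1-x^2)^{-1/2}}2$,*
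$$\Big|\log\sup_{\mathbb Q}\int\sqrt{d\mathbb P\,d\mathbb Q}+\sum_\pm\ell_\pm\Lambda_\pm(\varphi_*)\Big|\le C\mathcal T.$$

Part (ii) gives (1.2) with $\kappa=\kappa_++\kappa_-$. In that setting, if $\kappa>0$, part (iii) shows that the total variation distance from the law of the sample to the set of conditionally independent laws tends to one.

When $\kappa>0$, part (i) shows that buffers of length $o(N)$ leave the largest partial correlation of the full sample bounded away from zero. Buffers much longer than $N$ do remove it.

**Proposition 3.2.** *Suppose Assumptions 1–4 hold, $\delta=0$ and $L=\min\{L_-,L_+\}\ge N$. Then*
$$\sum_i\rho_i\le C\,(N/L)^{1-d_r-d_s}.$$

Section 4 shows that the exponent cannot be improved for any nonzero $d_r,d_s$.

**Remark 3.1.** For the full sample, the $\rho_i$ are invariant under invertible linear maps of each observed series. Fractional differencing within the sample therefore does not help, even when $D_0$ is known.

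### 3.3 The pairs that are affected

The graph of $P_0$ has an edge $\{k,l\}$ when $k\ne l$ and $P_{0,kl}\ne0$. Fix one of the two signs, and call the edge *twisted* if
$$e^{\pm i\pi(d_k-d_l)/2}P_{0,kl}\notin\mathbb R.$$
Consider the following condition.

**(T)** The vertices $r$ and $s$ lie in the same connected component, and each is an endpoint of a twisted edge.

**Proposition 3.3.** *Let $P_{0,rs}=0$ and fix the sign.*

*(i) If (T) fails, then $\varrho_\pm\equiv0$.*

*(ii) If (T) holds and the graph is a forest, then $\varrho_\pm(\tau)>0$ for $0<|\tau|<1$.*

*(iii) Fix $D_0$, a graph without the edge $\{r,s\}$, and a set of twisted edges satisfying (T). Then $\kappa_\pm>0$ for Lebesgue almost every $P_0$ with this pattern.*

Generically, then, all endpoints of twisted edges within a component become dependent on one another, however far apart they are in the graph.

### 3.4 Comparison to existing results

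*Baek et al. (2023):* Their estimators target $P_0$, and our results do not conflict with their consistency. Proposition 3.1 describes what the estimated graph means for the data. The coefficients in (3.1) are functions of the two parameters that they estimate.

*Widom (1976) and Inoue et al. (2018):* Take $p$ fixed, $\delta=0$, and the full sample without buffers. For smooth positive spectral densities, the block Szegő theorem shows that (2.1) is bounded. The prediction error expansion of Inoue et al. gives the same conclusion for FARIMA series with a common memory parameter. They leave unequal parameters open. In both cases $H_\pm$ is real, so the effect studied here is absent.

*Basor et al. (2025):* They obtain the asymptotics of block Toeplitz determinants with piecewise $C^{1+\varepsilon}$ symbols. For such densities, with $D_0=0$ and fixed $p$, four applications of their theorem give (1.2) with a convergent remainder. Proposition 3.1 allows unequal memory parameters, a bandwidth and buffers. It also controls the whole distribution of the $\rho_i$, uniformly in $p$.

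*Landau and Widom (1980) and Widom (1982):* Logarithmic eigenvalue counts with the weight in (3.1) originate in these works on scalar operators. Localization, and the Mellin calculus that fills a jump with a segment, are classical; see Böttcher and Silbermann (2006). We use quantitative forms of both, together with arguments of Helson and Szegő (1960) and Combes and Thomas (1973).

## 4 Examples

*One-sided VARFIMA series.* Let $(1-B)^{D_0}X_n$ be white noise with covariance $\Sigma\succ0$, where $B$ is the backshift, and let $(\Sigma^{-1})_{rs}=0$. Then $\delta=0$ and
$$2\pi H_+=\Sigma,\qquad 2\pi H_-=e^{-i\pi D_0}\Sigma e^{i\pi D_0}.$$
The right end contributes nothing to the main term. At the left end, an edge is twisted exactly when its two memory parameters differ. This gives the criterion stated after (1.2).

*Three series.* Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard white noises, let $\beta\ne0$, and set
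$$(1-B)^{d_k}X_k=\beta\varepsilon_3+\varepsilon_k\quad(k=1,2),\qquad(1-B)^{d_3}X_3=\varepsilon_3.$$
Take $(r,s)=(1,2)$, $d_1=d_2$ and $b=\beta^2\sin^2\pi(d_1-d_3)$. A Schur complement gives
$$\varrho_-(\tau)=\frac{b(1-\tau^2)}{1+b(1-\tau^2)},\qquad \nu_-(x)=\frac1{\pi^2}\operatorname{arcosh}\sqrt{\frac{b(1-x)}x}\quad\text{for }0<x<\frac b{1+b}.$$
For the full sample without buffers, $\liminf_N\rho_1\ge b/(1+b)$. This can be arbitrarily close to one, although the partial coherence is identically zero.

Differentiation in $b$ shows that $\int_{-1}^1\log(1+b(1-\tau^2))(1-\tau^2)^{-1}d\tau=2\operatorname{arsinh}^2\sqrt b$. Hence
$$\kappa_-=\frac{2\operatorname{arsinh}^2\sqrt b-\operatorname{arsinh}^2\sqrt{2b}}{2\pi^2}.$$
The growth is slow for moderate parameters: $b=1$ gives $\kappa_-\approx0.012$.

*Sharpness of Proposition 3.2.* In the same model, take $d_3=0$, any nonzero $d_1,d_2$, and $L_\pm=L\ge N$. The coefficients $\psi_n(d)$ of $(1-B)^{-d}$ have constant sign for $n\ge1$ and are of order $n^{d-1}$. The partial covariance of the two sample sums is
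$$\beta^2\sum_{t\ge L}\prod_{k=1}^2\sum_{n=1}^N\psi_{n+t}(d_k),$$
whose modulus is of order $N^2L^{d_1+d_2-1}$. Their variances are $O(N^{1+2d_k})$. Thus $\rho_1$ is at least a positive multiple of $(N/L)^{1-d_1-d_2}$.

## 5 Conclusions

Under long-range dependence, a zero of $P_0$ need not make the observed series even approximately conditionally independent. Each end of the sample creates logarithmically many partial canonical correlations. Their distribution is determined by $(D_0,P_0)$, up to an error that does not grow with the dimension.

For $\rho_1$ we obtained a lower bound, and its exact limit remains open. Another natural problem is to condition only on the first $m$ Fourier transforms of the other series.

## Appendix A. Operators used in the proofs

Let $L^2=L^2(-\pi,\pi)$ and $z=e^{-i\lambda}$. Distances between frequencies are taken modulo $2\pi$. Functions of $\lambda$ act by multiplication, and a bounded sequence $\eta$ acts by $z^n\mapsto\eta(n)z^n$. Scalar operators act componentwise on vectors.

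A *ramp of width $M$* is a sequence $M^{-1}\sum_{n=n_0+1}^{n_0+M}\mathbf 1_{[n,\infty)}$. A matrix function $a$ is *regular* if it is locally Lipschitz on the circle away from zero, with $\|a(\lambda)\|+|\lambda|\|a'(\lambda)\|\le C$.

*Windows.* Put $W_r=W_s=\{1,\dots,N\}$ and $W_k=\{1-L_-,\dots,N+L_+\}$ for $k\in R$. Let $W_k^+$ and $W_k^-$ be the sets of times after and before $W_k$. The diagonal unitary function $\Theta=\exp(iD_0\arg(1-z))$ is regular, and $\Theta(0^\pm)=e^{\pm i\pi D_0/2}$. Define the projections
$$E_+=\operatorname{diag}(\bar\Theta_k\mathbf 1_{W_k^+}\Theta_k),\qquad E_-=\operatorname{diag}(\Theta_k\mathbf 1_{W_k^-}\bar\Theta_k).$$
Let $\Pi(E)$ be the orthogonal projection onto $\ker E$, and write $\Pi=\Pi(E_++E_-)=\operatorname{diag}(\Pi_k)$. By Lemma C.3, $\Pi_k$ has range $|1-z|^{-d_k}\operatorname{span}\{z^n:n\in W_k\}$.

Let $\mathbb F$ be the set of Fourier frequencies in $(-\pi,\pi]$. Let $\mathcal P_N=\operatorname{span}\{z,\dots,z^N\}$, and let $\mathcal P_{N,m}$ be the subspace vanishing at all $\mu\in\mathbb F$ with $|\mu|>\lambda_m$. For $k=r,s$, let $\Phi_k$ project onto $|1-z|^{-d_k}\mathcal P_{N,m}$. Put $\Phi_k=\Pi_k$ for $k\in R$, and $\Phi=\operatorname{diag}(\Phi_k)$.

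For a projection $\Psi$, write $T(\Psi)=\Psi G\Psi+I-\Psi$. Define
$$K=\mathcal K(T(\Phi)),\quad K_{\rm all}=\mathcal K(T(\Pi)),\quad K_\pm=\mathcal K(T(\Pi(E_\pm))),\quad K_0=\mathcal K(T(I)).$$
For $g=\sum_nc_nz^n$, we have $\mathbb E|\sum_nc_n^*X_n|^2=\int g^*f_Xg\,d\lambda$. So $T(\Phi)$, restricted to the range of $\Phi$, represents $\operatorname{Cov}(U_r,U_s,U_R)$ up to a change of basis within each block. On the complement it is the identity. Therefore
$$\#\{i:\rho_i>x\}=n(x;K),\qquad x>0. \tag{A.1}$$
Note also that $K=K\Phi_s=K\Pi_s$.

*Scales.* Let $u=-\log|\tan(\lambda/2)|$. Put $\chi_0=\mathbf 1_{\{u<1\}}$ and $\chi_j=\mathbf 1_{\{j\le u<j+1\}}$ for $j\ge1$. On the support of $\chi_j$, called shell $j$, we have $|\lambda|\asymp e^{-j}$. We write
$$X\in\mathcal A_\alpha\quad\text{if}\quad\|\chi_jX\chi_{j'}\|_\alpha\le Ce^{-\epsilon|j-j'|}\ \text{ for all }j,j',$$
and $X\in\mathcal A$ if this holds in operator norm. Multiplication operators of norm at most $C$ belong to $\mathcal A$.

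For $M\ge1$, put $w_M(j)=\min\{1,e^j/M\}$ and $v_M(j)=\min\{1,Me^{-j}\}$. The first weight is small at frequencies far above $1/M$, and the second at frequencies far below. For a weight $w$ of either kind, we write
$$X=O[w]\quad\text{if}\quad\|X\chi_j\|\le Cw(j)^\epsilon\ \text{ for all }j.$$
Finally, $X\approx Y$ means $\|X-Y\|_1\le C$.

We use three standard facts about singular values (Bhatia, 1997, Chapters III–IV), which extend from matrices to compact operators by approximation. They are Hölder's inequality for $\|\cdot\|_\alpha$, the subadditivity of $\|\cdot\|_\alpha^\alpha$ for $\alpha\le1$, and Mirsky's inequality
$$\int_0^\infty|n(x;X)-n(x;Y)|dx=\sum_i|s_i(X)-s_i(Y)|\le\|X-Y\|_1. \tag{A.2}$$

## Appendix B. Proofs of the main results

**Proof of Proposition 3.1:**

*Step 1: Reduction to $\delta=0$.* Form $G^\flat$ by subtracting $G_{rs\cdot R}$ from $G_{rs}$, and its conjugate from $G_{sr}$. This replaces the $2\times2$ Schur complement of $G_{RR}$ by its diagonal. The block triangular factorization then shows that $G^\flat$ has spectrum in $[C^{-1},C]$.

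The function $G_{rs\cdot R}$ is regular and bounded by $C\delta|\lambda|^{2q}$. Hence $G^\flat$ satisfies Assumptions 1–4, with the same $G_0$ and with constants controlled by the original ones.

Let $K^\flat$ be the corresponding operator. The replacement leaves $T(\Phi)_{rr\cdot R}$ and $T(\Phi)_{ss\cdot R}$ unchanged. By Lemma C.4(iii),
$$\|K-K^\flat\|_1\le C\|\Phi_rG_{rs\cdot R}\Phi_s\|_1\le C\delta\,\big\||\lambda|^q\Phi_r\big\|_2\,\big\||\lambda|^q\Phi_s\big\|_2\le C\mathcal T.$$
By (A.2), we may assume that $G_{rs\cdot R}\equiv0$ and prove (3.2) with right side $C$.

*Step 2: Separation of the ends.* In this step, $X\equiv Y$ means $X-Y=O[w_N]$. Put $M=\lfloor N/2\rfloor$. Let $\eta$ be any ramp of width $M$ that vanishes on $(-\infty,0]$ and equals one on $(N,\infty)$. By Lemma C.2, $\eta$ commutes with $G$, $\Theta$ and $\bar\Theta$ up to $O[w_N]$. Lemma C.1(ii) gives
$$\eta E_+\equiv E_+\equiv E_+\eta,\qquad \eta E_-\equiv0\equiv E_-\eta.$$

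Let $E,E'\in\{E_++E_-,E_+,E_-,0\}$ and $J\in\{\eta,1-\eta\}$. Lemmas C.1(iii) and C.3 show that
$$JE\equiv E'J\quad\Longrightarrow\quad J\,\mathcal K(T(\Pi(E)))\equiv\mathcal K(T(\Pi(E')))\,J.$$
Since $K_0=0$, we obtain
$$\eta K_{\rm all}\equiv K_+\eta,\qquad(1-\eta)K_{\rm all}\equiv K_-(1-\eta),$$
$$(1-\eta)K_+\equiv0\equiv K_+(1-\eta),\qquad\eta K_-\equiv0\equiv K_-\eta.$$

Let $Z_+=\mathbf 1_{(M,\infty)}$ and $Z_-=1-Z_+$. The ramp with $n_0=M$ satisfies $Z_+\eta=\eta$, and the ramp with $n_0=0$ satisfies $Z_-(1-\eta)=1-\eta$. It follows that
$$K_{\rm all}\equiv K_++K_-,\qquad K_\pm\equiv Z_\pm K_\pm Z_\pm. \tag{B.1}$$

*Step 3: Passage to trace norm.* Let $\chi$ be the sum of the $\chi_j$ with $\log(N/m)<j\le\log N$. Let $\chi^\pm$ be the part of this sum with $j>\log(L_\pm+1)$. All these shells have $j\ge1$, and the number of shells in $\chi^\pm$ differs from $\ell_\pm$ by at most one.

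Lemma C.4 and $K=K\Phi_s=K\Pi_s$ give $K=O[w_{N/m}]$ and $K=O[v_N]$. Lemma C.4(ii) and Lemma C.1(iii), with $J=I$, give $K-K_{\rm all}=O[v_{N/m}]$. By Lemma C.5, $K_\pm=O[w_{L_\pm+1}]$, and $K,K_{\rm all},K_\pm\in\mathcal A_{3/4}$. Lemma C.1(iv) and (B.1) now yield
$$K\approx K\chi\approx K_{\rm all}\chi\approx K_+\chi+K_-\chi\approx K_+\chi^++K_-\chi^-.$$

Similarly, $K_\pm\chi^\pm\approx Z_\pm K_\pm Z_\pm\chi^\pm$. The block $\chi_j[Z_\pm,\chi^\pm]\chi_{j'}$ vanishes unless exactly one of $j,j'$ occurs in $\chi^\pm$. Since $Z_\pm\in\mathcal A$,
$$\|K_\pm[Z_\pm,\chi^\pm]\|_1\le\sum_{j,j'}\|K_\pm\chi_j\|_1\,\|\chi_j[Z_\pm,\chi^\pm]\chi_{j'}\|\le C.$$
Thus $K_\pm\chi^\pm\approx Z_\pm K_\pm\chi^\pm Z_\pm$. The two operators on the right act on orthogonal subspaces, so their counting functions add. By (A.2),
$$\int_0^\infty\big|n(x;K)-n(x;K_+\chi^+)-n(x;K_-\chi^-)\big|dx\le C. \tag{B.2}$$

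*Step 4: Freezing the spectral density.* For the right end, put $V=\operatorname{diag}(z^{-1-\max W_k})\Theta$ and $\mathsf P=\mathbf 1_{(-\infty,0)}$. For the left end, put $V=\operatorname{diag}(z^{-\min W_k})\bar\Theta$ and $\mathsf P=\mathbf 1_{[0,\infty)}$. In both cases $V\Pi(E_\pm)V^*=\mathsf P$, so
$$V_rK_\pm V_s^*=\mathcal K(\mathsf PVGV^*\mathsf P+I-\mathsf P).$$

Let $H^\circ(\lambda)$ equal $H_\pm$ for $\lambda>0$ and $\overline{H_\pm}$ for $\lambda<0$. The exponents of $z$ in $V$ differ by at most $L_\pm$, and $G(-\lambda)=\overline{G(\lambda)}$. Hence
$$\|(VGV^*)(\lambda)-H^\circ(\lambda)\|\le C\min\{1,|\lambda|^{2q}+(L_\pm+1)|\lambda|\}.$$
Put $K^\circ=\mathcal K(\mathsf PH^\circ\mathsf P+I-\mathsf P)$. Lemma C.1(iii) gives $V_rK_\pm V_s^*-K^\circ=O[v_{L_\pm+1}]$. Lemmas C.1(iv) and C.6 then give $V_rK_\pm\chi^\pm V_s^*\approx K^\circ\chi^\pm$.

Combining this with (A.1), (A.2), (B.2), Lemma C.6 and $\int\nu_\pm\le C$ proves (3.2). Integration against $\varphi'$ gives (3.3). ∎

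**Proof of Corollary 3.1:** For (i), let $\varrho^*=\max\varrho_\pm$. The Lipschitz property gives $\nu_\pm(x)\ge(\varrho^*-x)/C$ for $0<x<\varrho^*$. By (3.2), $\ell_\pm\int_{\rho_1}^1\nu_\pm\le C\mathcal T$, and (i) follows.

Compressions and Schur complements inherit the spectral bounds $\underline k,\bar k$. Hence all $\rho_i$ and $\varrho_\pm(\tau)$ are at most $1-\underline k/\bar k$. In (3.3), only the Lipschitz constant on $[0,1-\underline k/\bar k]$ therefore matters. Part (ii) follows from (2.1).

For (iii), condition on $U_R$. After separate affine transformations of $U_r$ and $U_s$, the conditional law is a product of standard bivariate normal laws with correlations $\rho_i$.

Consider the integral operator whose kernel is the square root of one such density, and put $c=\sqrt{1-\rho_i^2}$. It has the positive eigenfunction $e^{-x^2/(4c)}$, with eigenvalue $\sqrt{2c/(1+c)}=e^{-\varphi_*(\rho_i)}$. By the Schur test, this eigenvalue is its norm.

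Norms multiply under tensor products. So the largest affinity between the conditional law and a product law is $\exp(-\sum_i\varphi_*(\rho_i))$, and a Gaussian product attains it. The affinity between the laws of $U_R$ is at most one, with equality when they agree. Now apply (3.3). ∎

**Proof of Proposition 3.2:** For $k=r,s$, Lemmas C.5(iii) and C.4(i) give
$$\|Y_k\|_2\le C\sum_jw_L(j)^\gamma(Ne^{-j})^{1/2}v_N(j)^{-d_k},$$
where $\gamma>1/2+\Delta$. The terms with $e^j\le N$ sum to at most $C(N/L)^\gamma$. The remaining terms increase geometrically until $e^j$ reaches $L$, and decrease geometrically afterwards. Hence $\|Y_k\|_2\le C(N/L)^{1/2-d_k}$. The result follows from $\|K\|_1\le C\|Y_r\|_2\|Y_s\|_2$. ∎

**Proof of Proposition 3.3:** Drop the sign. Write $H^{-1}=A+iB$ with $A$ real symmetric and $B$ real antisymmetric. The support of $B$ is the set of twisted edges. The matrix $F=A-i\tau B$ is positive definite, and $H(\tau)=HF\bar H$. Therefore
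$$H(\tau)^{-1}=(A-iB)F^{-1}(A+iB)=A+i\tau B+(1-\tau^2)BF^{-1}B.$$
Since $A_{rs}=B_{rs}=0$,
$$(H(\tau)^{-1})_{rs}=(1-\tau^2)(BF^{-1}B)_{rs}.$$
If (T) fails, either row $r$ or row $s$ of $B$ vanishes, or $r$ and $s$ lie in different diagonal blocks. This proves (i).

For (ii), restrict to the tree containing $r$ and $s$. Choose a vertex $v$ strictly between them, and let $x$ be column $v$ of $F^{-1}$. The matrix $F^{-1}-xx^*/x_v$ is obtained by deleting row and column $v$ of $F$, inverting, and padding with zeros. Its $(k,l)$ entry therefore vanishes whenever $k$ is a neighbor of $r$ and $l$ is a neighbor of $s$. Thus
$$(BF^{-1}B)_{rs}=-(Bx)_r\overline{(Bx)_s}/x_v.$$

Because $\tau\ne0$, we have $F_{kl}\ne0$ on every edge. On a tree, a diagonal unitary conjugation makes all these entries negative. An irreducible positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse. So $b_k=-\bar x_rF_{rk}x_k$ is positive for every neighbor $k$ of $r$. Summing over these neighbors,
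$$\Im\big(\bar x_r(Bx)_r\big)=-\tau\sum_k\frac{b_kB_{rk}^2}{|F_{rk}|^2}\ne0.$$
The same holds for $s$, which proves (ii).

For (iii), fix $\tau=1/2$. Then $\det(F)(BF^{-1}B)_{rs}$ is a polynomial in the free entries of $A$ and $B$. Choose a spanning tree of the component that contains a twisted edge at $r$ and one at $s$. Setting all other edges to zero and using (ii) shows that the polynomial is not identically zero. Its zero set has measure zero. ∎

## Appendix C. Some technical results and their proofs

Throughout, $\Delta'=1/4+\Delta/2\in(\Delta,1/2)$ and $\gamma=1/2+\Delta'<1$.

### C.1 Calculus on frequency scales

**Lemma C.1.** *(i) The classes $\mathcal A$ and $\mathcal A_\alpha$ are closed under sums, adjoints and multiplication by elements of $\mathcal A$. Moreover, $\mathcal A_{3/2}\mathcal A_{3/2}\subset\mathcal A_{3/4}$. Elements of $\mathcal A$ have norm at most $C$, and $X\in\mathcal A_\alpha$ implies $\|X\chi_j\|_\alpha\le C$.*

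*(ii) If $X=O[w]$ and $Y,Y'\in\mathcal A$, then $YXY'=O[w]$.*

*(iii) Let $T,T'\in\mathcal A$ be self-adjoint with spectra in a fixed compact set, and let $\phi$ be a fixed function holomorphic near that set. Then $\phi(T)\in\mathcal A$. If $J$ is a bounded scalar operator with $JT-T'J=O[w]$, then $J\phi(T)-\phi(T')J=O[w]$. When the spectra lie in $[C^{-1},C]$, both statements also hold with $\mathcal K$ in place of $\phi$.*

*(iv) Suppose $\|X\chi_j\|_{3/4}\le C$ for all $j$ in a set $\mathcal J$. Suppose also that either $X=O[w_M]$ and $\mathcal J\subset[0,\log M]$, or $X=O[v_M]$ and $\mathcal J\subset(\log M,\infty)$. Then $\sum_{j\in\mathcal J}\|X\chi_j\|_1\le C$.*

**Proof:** Part (i) follows by block multiplication, the Schur test, and the inequalities listed in Appendix A. For (ii), decrease $\epsilon$ so that
$$\|YXY'\chi_j\|\le C\sum_{j'}w(j')^\epsilon e^{-2\epsilon|j-j'|},$$
and use $w(j')\le e^{|j-j'|}w(j)$.

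For (iii), we use the argument of Combes and Thomas. Fix $j'$ and $n$, and let $\Omega=\sum_je^{\theta\min\{|j-j'|,n\}}\chi_j$. For small $\theta>0$, the Schur test gives
$$\|\Omega T\Omega^{-1}-T\|\le C\sum_{h\in\mathbb Z}(e^{\theta|h|}-1)e^{-\epsilon|h|}\le C\theta.$$
Fix a contour around the compact set, and then take $\theta$ small. A Neumann series gives $\|\Omega(\zeta-T)^{-1}\Omega^{-1}\|\le C$ on the contour, uniformly in $j'$ and $n$. Thus $(\zeta-T)^{-1}\in\mathcal A$. Also,
$$J(\zeta-T)^{-1}-(\zeta-T')^{-1}J=(\zeta-T')^{-1}(JT-T'J)(\zeta-T)^{-1}.$$
Cauchy's formula and (ii) prove both claims for $\phi$.

Within $\mathcal A$, the relation $JX-X'J=O[w]$ passes to blocks, to sums and, by (ii), to products. The map $\mathcal K$ is built from these operations, inverses and inverse square roots. This proves the claims for $\mathcal K$.

For (iv), use $\|X\chi_j\|_1\le\|X\chi_j\|_{3/4}^{3/4}\|X\chi_j\|^{1/4}$ and sum the geometric series. ∎

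**Lemma C.2.** *Let $\eta$ be a ramp of width $M$ and let $a$ be regular. Then*
$$\|\chi_j\eta\chi_{j'}\|\le Ce^{-|j-j'|/2},\qquad\|[\eta,a]\chi_j\|\le Cw_M(j)^\gamma.$$
*If $a$ has a single column, then $[\eta,a]\in\mathcal A_{3/2}$, whatever its number of rows.*

**Proof:** The projection $\mathsf P=\mathbf 1_{[0,\infty)}$ is given by
$$\mathsf Pg(\lambda)=\frac{g(\lambda)}2+\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{g(\mu)}{1-e^{-i(\lambda-\mu)}}d\mu. \tag{C.1}$$
Shells with $|j-j'|\ge2$ are at distance of order $e^{-\min(j,j')}$. The corresponding block of $\mathsf P$ thus has Hilbert–Schmidt norm at most $Ce^{-|j-j'|/2}$. The other blocks have norm at most one. Since $\eta$ is an average of operators $z^n\mathsf Pz^{-n}$, the first bound follows.

Regularity implies $\|a(\lambda)-a(\mu)\|\le C|\lambda-\mu|/\max(|\lambda|,|\mu|)$. The kernel $h$ of $[\mathsf P,a]$ therefore satisfies
$$\|h(\lambda,\mu)\|\le\frac C{\max(|\lambda|,|\mu|)},\qquad\|\partial_\mu h(\lambda,\mu)\|\le\frac C{|\mu||\lambda-\mu|}. \tag{C.2}$$
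The kernel of $[\eta,a]$ is $h$ multiplied by an average of $M$ consecutive terms $e^{-in\theta}$, where $\theta=\lambda-\mu$. For $\mu$ in shell $j$, its norm is at most
$$Ce^{\gamma j}|\theta|^{\gamma-1}\min\{1,(M|\theta|)^{-1}\}.$$
The integral over $\theta$ is at most $C(e^j/M)^\gamma$. Young's inequality and $\|[\eta,a]\|\le C$ give the second bound.

By convexity of $\|\cdot\|_{3/2}$, it suffices to prove the last claim for $\mathsf P$. Let $X=\chi_j[\mathsf P,a]\chi_{j'}$. Divide shell $j'$ into $2n$ equal arcs, and replace $\mu$ in the kernel by the midpoint of its arc. The input is scalar, so the resulting operator $X_n$ has rank at most $2n$.

By (C.2), the kernel changes by at most $C\min\{e^{\min(j,j')},(n|\lambda-\mu|)^{-1}\}$. Integrating the square, separately for $|j-j'|\le1$ and $|j-j'|\ge2$, gives
$$n\,s_{3n}(X)^2\le\|X-X_n\|_2^2\le Ce^{-|j-j'|}/n.$$
Also $\|X\|_2^2\le Ce^{-|j-j'|}$ by (C.2). Hence $s_n(X)\le Ce^{-|j-j'|/2}/n$ for all $n$, which proves the claim. ∎

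### C.2 The projections

**Lemma C.3.** *The spectrum of $E_++E_-$ lies in $\{0\}\cup[1-\sin\pi\Delta,2]$. Hence, for $E\in\{E_++E_-,E_+,E_-,0\}$, the projection $\Pi(E)$ is a fixed holomorphic function of $E$ and belongs to $\mathcal A$. The range of $\Pi_k$ is $|1-z|^{-d_k}\operatorname{span}\{z^n:n\in W_k\}$.*

**Proof:** Since $|\arg\Theta_k^2|\le\pi|d_k|$, we have $|\Theta_k^2-\cos\pi d_k|\le\sin\pi|d_k|$. Following Helson and Szegő,
$$\|E_+E_-\|=\max_k\big\|\mathbf 1_{W_k^+}(\Theta_k^2-\cos\pi d_k)\mathbf 1_{W_k^-}\big\|\le\sin\pi\Delta.$$
The nonzero spectrum of $E_++E_-$ is that of $\begin{pmatrix}I&E_+E_-\\E_-E_+&I\end{pmatrix}$ on the direct sum of the two ranges. This gives the spectral gap. Lemmas C.1 and C.2 then show that $\Pi(E)\in\mathcal A$.

We have $|1-z|^{d_k}=\bar\Theta_k(1-z)^{d_k}=\Theta_k(1-\bar z)^{d_k}$, and $(1-z)^{d_k}$ is an outer function in $H^2$. By Beurling's theorem, the range of the $k$th component of $E_\pm$ is the closed span of $|1-z|^{d_k}z^n$, $n\in W_k^\pm$. A function $g$ is orthogonal to both ranges exactly when the Fourier coefficients of the integrable function $|1-z|^{d_k}g$ vanish outside $W_k$. ∎

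**Lemma C.4.** *For $k=r,s$:*

*(i) $\|\chi_j\Pi_k\|_2^2\le CNe^{-j}v_N(j)^{-2d_k}$. In particular, $\Pi_k=O[v_N]$.*

*(ii) $\Phi_k=O[w_{N/m}]$, $\Pi_k-\Phi_k=O[v_{N/m}]$, and $\Phi_k\in\mathcal A$.*

*(iii) $\big\||\lambda|^q\Phi_k\big\|_2^2\le C(1+m(m/N)^{2q})$.*

**Proof:** Put $\omega(\lambda)=\max\{|\lambda|,1/N\}$. For $|\sigma|\le\Delta'$, define
$$|g|_\sigma^2=\int|1-z|^{2\sigma}|g|^2d\lambda,\qquad[g]_\sigma^2=\frac1N\sum_{\mu\in\mathbb F}\omega(\mu)^{2\sigma}|g(\mu)|^2.$$
We first prove the Marcinkiewicz–Zygmund type inequality
$$C^{-1}|g|_\sigma\le[g]_\sigma\le C|g|_\sigma,\qquad g\in\mathcal P_N. \tag{C.3}$$

The de la Vallée Poussin kernel reproduces $\mathcal P_N$. It is bounded by a multiple of $b(\theta)=N(1+N|\theta|)^{-2}$. Splitting at $|\mu|=\omega(\lambda)/2$ and $|\mu|=2\omega(\lambda)$ gives $\int b(\lambda-\mu)|\mu|^{-2\sigma}d\mu\le C\omega(\lambda)^{-2\sigma}$. By Cauchy–Schwarz,
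$$\omega(\lambda)^{2\sigma}|g(\lambda)|^2\le C\int b(\lambda-\mu)|\mu|^{2\sigma}|g(\mu)|^2d\mu. \tag{C.4}$$
Averaging over $\lambda\in\mathbb F$ gives the upper bound in (C.3).

By the first bound of Lemma C.2 and the Schur test, $\mathbf 1_{[1,N]}$ has norm at most $C$ for $|\cdot|_{-\sigma}$. For bounded $h$, put $h_N=\mathbf 1_{[1,N]}h$. The discrete Parseval identity gives
$$|\langle g,h\rangle|=|\langle g,h_N\rangle|\le2\pi[g]_\sigma[h_N]_{-\sigma}\le C[g]_\sigma|h|_{-\sigma}.$$
The lower bound in (C.3) follows by duality.

Now write $d=d_k$. The diagonal of the kernel of a finite-rank projection is the supremum of $|h(\lambda)|^2$ over unit vectors $h$ in its range. Thus (C.4) with $\sigma=-d$ gives $\Pi_k(\lambda,\lambda)\le CN(\omega(\lambda)/|\lambda|)^{2d}$. Integration over shell $j$ proves (i).

For $g\in\mathcal P_{N,m}$ and $|\lambda|\ge2\lambda_m$, interpolation with the Dirichlet kernel and (C.3) give
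$$|g(\lambda)|\le\frac C{N|\lambda|}\sum_{\mu\in\mathbb F,\,|\mu|\le\lambda_m}|g(\mu)|\le\frac C{|\lambda|}\lambda_m^{1/2+d}|g|_{-d}.$$
Hence $\Phi_k(\lambda,\lambda)\le C\lambda_m^{1+2d}|\lambda|^{-2-2d}$ in this region. Integration gives $\Phi_k=O[w_{N/m}]$, and shows that the region contributes at most $C$ to (iii). The region $|\lambda|<2\lambda_m$ contributes at most $(2\lambda_m)^{2q}(2m+1)$, because $\Phi_k$ has rank at most $2m+1$. This proves (iii).

Next, let $h$ be a unit vector supported in shell $j$, and write $\Pi_kh=|1-z|^{-d}g$. Since $\Pi_k\in\mathcal A$, we have $|g|_{\epsilon-d}\le Ce^{-\epsilon j}$ for a small $\epsilon\le\Delta'-\Delta$. Let $g_m\in\mathcal P_{N,m}$ agree with $g$ at the Fourier frequencies in $[-\lambda_m,\lambda_m]$. By (C.3),
$$\|(\Pi_k-\Phi_k)h\|\le|g-g_m|_{-d}\le C\lambda_m^{-\epsilon}[g]_{\epsilon-d}\le C(e^{-j}N/m)^\epsilon.$$
So $\Pi_k-\Phi_k=O[v_{N/m}]$.

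Finally, let $j\le j'$. At least one of $w_{N/m}(j)$ and $v_{N/m}(j')$ is at most $e^{-(j'-j)/2}$. In the first case, bound $\|\chi_j\Phi_k\chi_{j'}\|$ by $\|\Phi_k\chi_j\|$. In the second, bound it by $\|\chi_j\Pi_k\chi_{j'}\|+\|(\Pi_k-\Phi_k)\chi_{j'}\|$. Hence $\Phi_k\in\mathcal A$. ∎

### C.3 Compactness and the limiting operator

**Lemma C.5.** *Suppose $G_{rs\cdot R}\equiv0$. For $k=r,s$, put $\beta_k=G_{RR}^{-1}G_{Rk}$ and $Y_k=(I-\Pi_R)\beta_k\Pi_k$. Then:*

*(i) $K_0=0$ and $K,K_{\rm all},K_\pm\in\mathcal A_{3/4}$.*

*(ii) $K_\pm=O[w_{L_\pm+1}]$.*

*(iii) $\|K\|_1\le C\|Y_r\|_2\|Y_s\|_2$ and $\|Y_k\|_2\le C\sum_\pm\sum_jw_{L_\pm+1}(j)^\gamma\|\chi_j\Pi_k\|_2$.*

**Proof:** The hypothesis says that $K_0=0$, or equivalently that $G_{rs}=\beta_r^*G_{RR}\beta_s$. Put
$$Q=G_{RR}-G_{RR}\Pi_R\,(T(\Pi)_{RR})^{-1}\,\Pi_RG_{RR}\in\mathcal A.$$
Then $Q\Pi_R=0=\Pi_RQ$, and
$$T(\Pi)_{rs\cdot R}=\Pi_r\beta_r^*Q\beta_s\Pi_s=Y_r^*QY_s,\qquad T(\Phi)_{rs\cdot R}=\Phi_rY_r^*QY_s\Phi_s. \tag{C.5}$$

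With $E=E_++E_-$, we have $I-\Pi=\phi(E)E$. Here $\phi(x)=0$ near zero and $\phi(x)=1/x$ near the rest of the spectrum, so $\phi(E)\in\mathcal A$. It therefore suffices to study $E_{\pm,R}\beta_k\Pi_k$.

Let $\eta$ be the ramp of width $L_++1$ that vanishes on $(-\infty,N]$ and equals one on $(N+L_+,\infty)$. Then $\eta\Theta_k\Pi_k=0$ and $E_{+,R}=E_{+,R}\bar\Theta_R\eta\Theta_R$. With the regular column $a=\Theta_R\beta_k\bar\Theta_k$, this gives
$$E_{+,R}\beta_k\Pi_k=E_{+,R}\bar\Theta_R[\eta,a]\Theta_k\Pi_k.$$
The same identity holds at the left end, with $\Theta$ and $\bar\Theta$ interchanged and $\eta$ replaced by one minus a ramp of width $L_-+1$.

Lemma C.2 now gives $Y_k\in\mathcal A_{3/2}$. Inserting $\sum_j\chi_j$ after the commutator gives the bound on $\|Y_k\|_2$. Together with (C.5) and Lemma C.1, this proves (iii) and the claims on $K$ and $K_{\rm all}$.

The argument applies unchanged to $E=E_\pm$, with $\Pi(E_\pm)$ in place of $\Pi$. Only one end then occurs, so the corresponding $Y_s$ is $O[w_{L_\pm+1}]$. This proves the claims on $K_\pm$. ∎

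**Lemma C.6.** *Let $K^\circ$ be the operator of Step 4, for either end. Then $\|K^\circ\chi_j\|_{3/4}\le C$ for $j\ge1$. If $\chi$ is a sum of $\ell$ consecutive $\chi_j$ with $j\ge1$, then*
$$\int_0^\infty|n(x;K^\circ\chi)-\ell\nu_\pm(x)|\,dx\le C.$$

**Proof:** Put $y=\tan(\lambda/2)$ and $\tilde g(y)=\sqrt2\cos(\lambda/2)e^{-i\lambda/2}g(\lambda)$. This unitary map onto $L^2(\mathbb R)$ turns the singular kernel in (C.1) into $1/(2\pi i(y-y'))$. Next map $\tilde g$ unitarily to
$$e^{-u/2}\big(\tilde g(e^{-u}),\tilde g(-e^{-u})\big)\in L^2(\mathbb R;\mathbb C^2).$$
Now $H^\circ$ becomes $\operatorname{diag}(H_\pm,\overline{H_\pm})$. For $j\ge1$, $\chi_j$ becomes $\psi_j=\mathbf 1_{[j,j+1)}(u)$.

The projection (C.1) becomes a convolution in $u$. The Fourier transforms of $1/\sinh(u/2)$ and $1/\cosh(u/2)$ are $-2\pi i\tanh\pi\xi$ and $2\pi\operatorname{sech}\pi\xi$. Its symbol is therefore the rank-one projection
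$$e(\xi)=\frac12\begin{pmatrix}1+\tanh\pi\xi&-i\operatorname{sech}\pi\xi\\ i\operatorname{sech}\pi\xi&1-\tanh\pi\xi\end{pmatrix}.$$

At the left end, $\mathsf PH^\circ\mathsf P+I-\mathsf P$ has symbol $e\otimes H_-(\tanh\pi\xi)+(I-e)\otimes I$. So $K^\circ$ is a convolution with the $2\times2$ symbol
$$\sigma(\xi)=\mathcal K(H_-(\tanh\pi\xi))\,e(\xi).$$
At the right end, the symbol is $\mathcal K(H_+(-\tanh\pi\xi))(I-e(\xi))$. Since $\varrho_\pm$ is even, in both cases $\sigma(\xi)$ has singular values $\varrho_\pm(\tanh\pi\xi)$ and $0$.

The matrix $H_\pm(\tau)$ is affine in $\tau$ and has spectrum in $[C^{-1},C]$. Hence each derivative of $\mathcal K(H_\pm(\tau))$ is bounded independently of $p$. This function also vanishes at both endpoints. Thus $\sigma$ and the convolution kernel $h$ are Schwartz functions, with each seminorm bounded by a constant.

Piecewise linear interpolation of the kernel in one variable now gives
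$$s_n(\psi_jK^\circ\psi_{j'})\le Cn^{-2}(1+|j-j'|)^{-3},\qquad j,j'\in\mathbb Z. \tag{C.6}$$
Summation proves the first claim.

For the second claim, assume $\ell\ge1$, and let $\mathcal I$ be the interval of length $\ell$ corresponding to $\chi$. For $\vartheta\in[0,1]$, let $K_\vartheta$ act on $L^2(\mathcal I;\mathbb C^2)$ with kernel $\sum_{n\in\mathbb Z}e^{-2\pi in\vartheta}h(u-u'+n\ell)$. By (C.6),
$$\|K^\circ\chi-K_\vartheta\|_1\le2\sum_{j\notin\mathcal I,\ j'\in\mathcal I}\|\psi_jK^\circ\psi_{j'}\|_1\le C.$$
In the orthogonal basis $e^{i\xi_nu}$, with $\xi_n=2\pi(n+\vartheta)/\ell$, the operator $K_\vartheta$ is block diagonal with blocks $\sigma(\xi_n)$. Therefore
$$\int_0^1n(x;K_\vartheta)\,d\vartheta=\frac\ell{2\pi}\int_{\mathbb R}\mathbf 1_{\{\varrho_\pm(\tanh\pi\xi)>x\}}d\xi=\ell\nu_\pm(x).$$
Averaging (A.2) over $\vartheta$ completes the proof. ∎

## References

Baek, C., Düker, M.-C. and Pipiras, V. (2023). Local Whittle estimation of high-dimensional long-run variance and precision matrices. *Ann. Statist.* 51. arXiv:2105.13342.

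Basor, E., Ehrhardt, T. and Virtanen, J. A. (2025). Asymptotics of block Toeplitz determinants with piecewise continuous symbols. *Comm. Pure Appl. Math.* 78. arXiv:2307.00825.

Basu, S. and Subba Rao, S. (2023). Graphical models for nonstationary time series. *Ann. Statist.* 51. arXiv:2109.08709.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Böttcher, A. and Silbermann, B. (2006). *Analysis of Toeplitz Operators*, 2nd ed. Springer.

Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series. *Metrika* 51, 157–172.

Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 107–138.

Inoue, A., Kasahara, Y. and Pourahmadi, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. *Bernoulli* 24. arXiv:1507.02848.

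Kechagias, S. and Pipiras, V. (2015). Definitions and representations of multivariate long-range dependent time series. *J. Time Series Anal.* 36, 1–25.

Landau, H. J. and Widom, H. (1980). Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.* 77, 469–481.

Robinson, P. M. (2008). Multiple local Whittle estimation in stationary systems. *Ann. Statist.* 36, 2508–2530.

Tugnait, J. K. (2026). Conditional independence graph learning from dependent data via time-delay embedding. arXiv:2611.34616.

Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants II. *Adv. Math.* 21, 1–29.

Widom, H. (1982). On a class of integral operators with discontinuous symbol. In *Toeplitz Centennial*, 477–500. Birkhäuser.

Zhai, P. S., Zhong, P.-S. and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.
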